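# A short proof of the optimal approximation rate for complex-valued neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Geuchen and Voigtlaender proved that shallow complex-valued neural networks (CVNNs) with $m$ neurons approximate $C^k$-functions of $n$ complex variables with error $O(m^{-k/(2n)})$, provided the activation function is smooth and non-polyharmonic on some open set. The hidden layer does not depend on the target function, and the output weights depend on it linearly and continuously. We give a short, self-contained proof of the full statement. The Taylor polynomials of single neurons span all polynomials of a given degree, so it is enough to select a basis among them and rescale the input. This removes both the divided differences and the Baire category argument from the original proof. The required Jackson estimate is proved directly, with one convolution. A change of kernel also gives a constant that is polynomial in $n$ for fixed $k$.

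## 1 Introduction

Neural networks with complex weights are a natural model for complex-valued data, such as radar or magnetic resonance signals. Their approximation theory differs from the real one already at the qualitative level. Under mild regularity assumptions, shallow real networks are universal exactly for non-polynomial activation functions [8], whereas shallow CVNNs require a *non-polyharmonic* activation function [13].

Mhaskar [10] established the quantitative rate $m^{-k/n}$ for real networks with smooth activation functions. Its complex counterpart, the rate $m^{-k/(2n)}$, is the main theorem of Geuchen and Voigtlaender [6, Theorem 3.2]. They also show that no continuous choice of weights can give a better rate.

This paper gives a simpler proof of their main theorem, restated below as Theorem 3.3. We keep the plan of [6, 10], passing from functions to polynomials and from polynomials to networks, but change how both steps are carried out. Table 1 compares the two proofs.

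| Task | Proof in [6] | Proof given here |
|---|---|---|
| Choosing the biases | Baire's theorem gives a point where many derivatives are simultaneously non-zero (App. B.2) | No such point is needed |
| From polynomials to networks | Multivariate divided differences, a mean value theorem for them, and conversion between Wirtinger and real derivatives (App. A.1, B.1, B.3) | Taylor's formula, choice of a basis, rescaling |
| From functions to polynomials | A quoted multivariate Jackson theorem and de la Vallée Poussin means (App. C.1) | One convolution and Taylor's formula |
| Combining the steps | An $\ell^1$-bound for Chebyshev coefficients, with separate treatment of real and imaginary parts and of small $m$ (App. C.1, C.3) | Triangle inequality |

*Table 1: Ingredients of the two proofs.*

The main change is in how neurons are counted. In [6], the count is small because the difference quotients for all monomials share one grid of weights and one bias. That bias must therefore suit all monomials at once. Here the count comes from the dimension of a vector space, and weights and biases need no common structure.

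The complete proof consists of Appendices A and B. Beyond calculus and linear algebra, it uses only Fourier inversion for Schwartz functions and the fact that a continuous periodic function is determined by its Fourier coefficients.

### 1.1 Related Work

**Real-valued neural networks.** Monomials are classically produced by differentiating a neuron with respect to its weights [8, 10]. In the qualitative argument of [8], the bias may already depend on the monomial. The closest precedent for our neuron count is due to Chong [4], who approximates neurons by linearly independent polynomials and takes as many neurons as the dimension of the polynomial space. He obtains independence from generalized Wronskians and Vandermonde matrices, for polynomials whose coefficients are all non-zero. Taylor expansions of hidden units are also used by Huang [7]. For a class of analytic activation functions, Li, Mao and Xu [9] replace finite differences by interpolation in the weights.

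**Complex-valued neural networks.** The link between non-polyharmonicity and the monomials in $z$ and $\bar z$ comes from Voigtlaender [13]. Park and Wojtowytsch [11] give elementary qualitative proofs for analytic activation functions. Rates for deep modReLU networks appear in [3], and sharp rates for a specially built activation function with unrestricted weights appear in [5]. We know of no earlier proof of Theorem 3.3 besides the one in [6].

**Classical approximation theory.** Rescaling a space of smooth functions to extract its lowest-order Taylor terms is the "limit at the origin" of de Boor and Ron [1, 2]. The cosine substitution and smoothing with a band-limited kernel are standard; see [12] for the smoothing method. Proposition 3.2 is thus a known result, which we prove so that no work is left to a citation. Our contribution is the spanning argument over all weights and biases together, and the resulting short proof of Theorem 3.3.

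## 2 Preliminaries

**Shallow complex-valued neural networks.** Fix $n\in\mathbb N=\{1,2,\dots\}$. Following [6], we let $\mathcal F^\phi_{n,m}$ be the set of *first layers*
$$
\Phi(z)=\big(\phi(w_j^Tz+b_j)\big)_{j=1}^m,\qquad w_j\in\mathbb C^n,\quad b_j\in\mathbb C,
$$
with activation function $\phi:\mathbb C\to\mathbb C$. A shallow CVNN is a function $\sigma^T\Phi$ with $\sigma\in\mathbb C^m$.

**Approximation.** Put $s=2n$ and identify $\Omega_n=[-1,1]^n+i[-1,1]^n$ with $[-1,1]^s$. All function spaces are complex, and smoothness refers to the real coordinates. We write $D^\gamma$ for real partial derivatives and set
$$
\|f\|_{C^k}=\max_{|\gamma|\le k}\|D^\gamma f\|_\infty .
$$
The supremum is taken over $\Omega_n$, or over $\mathbb R^s$ for periodic functions. For $t\in\mathbb R^s$, let $|t|_1=\sum_j|t_j|$.

**Polynomials.** For $d\in\mathbb N$, let $\Pi_d$ be the space of polynomials of total degree *less than* $d$ in the $s$ real coordinates. Then
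$$
\dim\Pi_d=\binom{d-1+s}{s}\le d^s .
$$
The monomials $z^\alpha\bar z^\beta$ with $|\alpha|+|\beta|<d$ span $\Pi_d$. There are exactly $\dim\Pi_d$ of them, so they form a basis.

**Wirtinger derivatives and polyharmonic functions.** On $\mathbb C$, let $\partial=\frac12(\partial_x-i\partial_y)$ and $\bar\partial=\frac12(\partial_x+i\partial_y)$, so that $\Delta=4\partial\bar\partial$. A smooth function $\phi$ on an open set $U$ is *non-polyharmonic* if none of the functions $\Delta^r\phi$, $r\ge0$, vanishes identically on $U$. Since $\Delta^{p+q}\phi=4^{p+q}\partial^q\bar\partial^p(\partial^p\bar\partial^q\phi)$, this implies
$$
\partial^p\bar\partial^q\phi\not\equiv0\ \text{ on }U\qquad\text{for all }p,q\ge0. \tag{2.1}
$$

## 3 Main results

We state the two approximation steps and then the main theorem. Each statement is followed by the idea of its proof, and the complete arguments are in Appendices A and B.

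**Theorem 3.1.** *Suppose that $\phi:\mathbb C\to\mathbb C$ is smooth and non-polyharmonic on a non-empty open set $U$. Let $d\in\mathbb N$, $m\ge\dim\Pi_d$ and $\varepsilon>0$. Then there are $\Phi\in\mathcal F^\phi_{n,m}$ and a linear map $A:\Pi_d\to\mathbb C^m$ such that*
$$
\|p-(Ap)^T\Phi\|_\infty\le\varepsilon\|p\|_\infty\qquad\text{for all }p\in\Pi_d .
$$

*Sketch of proof.* By (2.1), the Taylor polynomials of the neurons at $z=0$ span $\Pi_d$, so $m$ of them already do. Each monomial $q\in\Pi_d$ is then the Taylor polynomial of a network $u$ built from these $m$ neurons, and $h^{-\deg q}u(hz)\to q(z)$ as $h\to0$. See Appendix A. ∎

The second step is a linear form of Jackson's theorem.

**Proposition 3.2.** *For $k\in\mathbb N$ there is $C=C(n,k)$ such that, for every $d\in\mathbb N$, some bounded linear map $L:C(\Omega_n)\to\Pi_d$ satisfies*
$$
\|f-Lf\|_\infty\le C\,d^{-k}\|f\|_{C^k}\qquad\text{for all }f\in C^k(\Omega_n).
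$$

*Sketch of proof.* Substitute $x_j=\cos\theta_j$ and convolve with a dilate of a kernel whose Fourier transform has compact support and equals $1$ near the origin. The first property makes the result a polynomial. The second cancels the lower-order terms in Taylor's formula. See Appendix B.1. ∎

Together they give the theorem of Geuchen and Voigtlaender.

**Theorem 3.3** ([6, Theorem 3.2]). *For $n,k\in\mathbb N$ there is $c=c(n,k)>0$ for which the following holds. Suppose that $\phi:\mathbb C\to\mathbb C$ is smooth and non-polyharmonic on a non-empty open set, and let $m\in\mathbb N$. Then there are $\Phi\in\mathcal F^\phi_{n,m}$ and a linear map $\sigma:C^k(\Omega_n)\to\mathbb C^m$, continuous for the norm $\|\cdot\|_\infty$, such that*
$$
\|f-\sigma(f)^T\Phi\|_\infty\le c\,m^{-k/(2n)}\|f\|_{C^k}\qquad\text{for all }f\in C^k(\Omega_n).
$$

*Sketch of proof.* Take $d=\lfloor m^{1/s}\rfloor$ and $\sigma=A\circ L$, with $\varepsilon$ small. See Appendix B.2. ∎

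**Remark 3.4.** The condition $m\ge\dim\Pi_d$ in Theorem 3.1 is sharp, because $\varepsilon<1$ forces $A$ to be injective.

Theorem 3.1 also contains [6, Theorem 3.1], which uses $(4M+1)^{2n}$ neurons for a bounded set of polynomials of degree at most $M\ge1$ in each $z_j$ and each $\bar z_j$. Such polynomials lie in $\Pi_{sM+1}$, and the binomial theorem gives
$$
\dim\Pi_{sM+1}=\binom{s(M+1)}{s}\le\frac{(M+1)^{s(M+1)}}{M^{sM}}\le(4M)^{2n}.
$$

## 4 Dependence of the constant on the input dimension

This section is not needed for Theorem 3.3. In [6, Section 5], the error bound is written as $(\tilde c\,m)^{-k/(2n)}$ with $\tilde c\ge\exp(-Cn^2)\,k^{-4n}$, and the authors suggest that this can be improved. The following bound gives $\tilde c\ge(C_0nk)^{-2n}$.

**Proposition 4.1.** *Theorem 3.3 holds with $c=(C_0nk)^k$, where $C_0$ is an absolute constant.*

*Sketch of proof.* Replace the convolution in Proposition 3.2 by $I-(I-J)^k$, where $J$ is a positive convolution operator, and use the exact dimension of $\Pi_d$. Such Boolean sums are a classical device; see, for example, [14]. The details are in Appendix C. ∎

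## 5 Limitations

We treat the upper bound of [6] and do not revisit the lower bounds. As in [6], the construction uses small inner weights and possibly very large output weights, so it gives no guarantee of numerical stability.

Our neurons are selected from a spanning set rather than from an explicit grid. Their biases may differ, which the theorem permits. If a common bias is wanted, the argument of Appendix A also works with $b$ fixed at the point supplied by [6, Proposition 2.1].

## 6 Conclusion

The rate $m^{-k/(2n)}$ follows from two uses of Taylor's formula. Applied to the activation function, it shows that $d^{2n}$ neurons approximate all polynomials of degree less than $d$ to any accuracy. Applied to the target function, it shows that these polynomials achieve error $O(d^{-k})$. Non-polyharmonicity enters only through (2.1).

## A Postponed proof for polynomials

*Proof of Theorem 3.1.* **Step 1: The Taylor polynomials span $\Pi_d$.** The real directional derivative along $\zeta\in\mathbb C$ is $\zeta\partial+\bar\zeta\bar\partial$. Taylor's formula at $b\in U$ therefore reads
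$$
\phi(b+\zeta)=\sum_{p+q<d}\frac{\partial^p\bar\partial^q\phi(b)}{p!\,q!}\,\zeta^p\bar\zeta^q+O(|\zeta|^d).
$$
Fix $w\in\mathbb C^n$ and put $\zeta=w^Tz$. By the multinomial theorem, $\phi(w^Tz+b)=P_{w,b}(z)+O(|z|^d)$ as $z\to0$, where
$$
P_{w,b}(z)=\sum_{|\alpha|+|\beta|<d}\frac{\partial^{|\alpha|}\bar\partial^{|\beta|}\phi(b)}{\alpha!\,\beta!}\;w^\alpha\bar w^\beta\,z^\alpha\bar z^\beta .
$$
Let $\lambda$ be a linear functional on $\Pi_d$ that annihilates every $P_{w,b}$. For fixed $b$, the expression $\lambda(P_{w,b})$ is a polynomial in $w,\bar w$ that vanishes identically. Its coefficients are therefore zero:
$$
\partial^{|\alpha|}\bar\partial^{|\beta|}\phi(b)\cdot\lambda(z^\alpha\bar z^\beta)=0\qquad\text{for all }b\in U,\ |\alpha|+|\beta|<d .
$$
For each $(\alpha,\beta)$, the first factor is non-zero for some $b$, by (2.1). Hence $\lambda=0$, and the $P_{w,b}$ span $\Pi_d$.

**Step 2: Rescaling.** Since $m\ge\dim\Pi_d$, we can select pairs $(w_j,b_j)\in\mathbb C^n\times U$, $j=1,\dots,m$, whose polynomials $P_{w_j,b_j}$ span $\Pi_d$. Let $\Psi(z)=(\phi(w_j^Tz+b_j))_{j=1}^m$. For each monomial $q=z^\alpha\bar z^\beta$ in $\Pi_d$ there is then $a_q\in\mathbb C^m$ with
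$$
a_q^T\Psi(z)=q(z)+O(|z|^d)\qquad(z\to0).
$$
For $h>0$ put $\Phi_h(z)=\Psi(hz)$, which again belongs to $\mathcal F^\phi_{n,m}$. Define a linear map $A_h:\Pi_d\to\mathbb C^m$ on the monomial basis by $A_hq=h^{-\deg q}a_q$. Since $q(hz)=h^{\deg q}q(z)$ and $\deg q<d$, we obtain
$$
(A_hq)^T\Phi_h(z)=q(z)+O(h)\qquad(h\to0),
$$
uniformly for $z\in\Omega_n$. Thus the linear maps $p\mapsto p-(A_hp)^T\Phi_h$ tend to zero on a basis of the finite-dimensional space $\Pi_d$, and hence in operator norm. Take $\Phi=\Phi_h$ and $A=A_h$ with $h$ small enough. ∎

## B Postponed proofs for $C^k$-functions

### B.1 Proof of Proposition 3.2

Fix a smooth radial function $\chi$ on $\mathbb R^s$ that equals $1$ near $0$ and vanishes for $|\xi|_1\ge1$. By Fourier inversion, $\chi(\xi)=\int K(t)e^{-i\xi\cdot t}\,dt$ for a Schwartz function $K$. Evaluating and differentiating at $\xi=0$ gives
$$
\int K(t)\,dt=1,\qquad\int t^\gamma K(t)\,dt=0\quad(\gamma\ne0). \tag{B.1}
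$$
Write $\cos\theta=(\cos\theta_1,\dots,\cos\theta_s)$. For $f\in C(\Omega_n)$, define the continuous $2\pi$-periodic functions
$$
g(\theta)=f(\cos\theta),\qquad G(\theta)=\int_{\mathbb R^s}K(t)\,g(\theta-t/d)\,dt .
$$

**Step 1: The operator.** By Fubini's theorem, the Fourier coefficients of $G$ are $\widehat G(\nu)=\chi(\nu/d)\,\widehat g(\nu)$ for $\nu\in\mathbb Z^s$. They vanish for $|\nu|_1\ge d$. They are also unchanged when any $\nu_j$ changes sign, because $\chi$ and $g$ are even in each variable. Averaging over these sign changes gives
$$
G(\theta)=\sum_{|\nu|_1<d}\widehat G(\nu)\,e^{i\nu\cdot\theta}=\sum_{|\nu|_1<d}\widehat G(\nu)\prod_{j=1}^s\cos(\nu_j\theta_j).
$$
Since $\cos(\nu_j\theta_j)$ is a polynomial of degree $|\nu_j|$ in $\cos\theta_j$, there is a unique $Lf\in\Pi_d$ with $G(\theta)=(Lf)(\cos\theta)$. The map $L$ is linear, and
$$
\|Lf\|_\infty=\|G\|_\infty\le\|K\|_{L^1}\|f\|_\infty .
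$$

**Step 2: The error.** Let $f\in C^k(\Omega_n)$. By induction with the chain and product rules, a derivative of $g$ of order $j\le k$ is a sum of at most $j!$ terms. Each term is a derivative of $f$ of order at most $j$, evaluated at $\cos\theta$, times at most $j$ factors of the form $\pm\sin\theta_i$ or $\pm\cos\theta_i$. Hence
$$
\|g\|_{C^k}\le k!\,\|f\|_{C^k}. \tag{B.2}
$$
Taylor's formula with integral remainder now yields
$$
\Big|\,g(\theta-t/d)-\sum_{|\gamma|<k}\frac{D^\gamma g(\theta)}{\gamma!}\,(-t/d)^\gamma\Big|\le\frac{|t|_1^k}{k!\,d^k}\|g\|_{C^k}\le\frac{|t|_1^k}{d^k}\|f\|_{C^k}.
$$
By (B.1), the sum on the left integrates against $K$ to $g(\theta)$. Therefore
$$
\|f-Lf\|_\infty=\|g-G\|_\infty\le C\,d^{-k}\|f\|_{C^k},\qquad C=\int|K(t)|\,|t|_1^k\,dt .
$$
The constant $C$ is finite and depends only on $n$ and $k$. ∎

### B.2 Proof of Theorem 3.3

Let $d=\lfloor m^{1/s}\rfloor$. Then $\dim\Pi_d\le d^s\le m$ and $d\ge m^{1/s}/2$. Take $L$ from Proposition 3.2. Then take $\Phi$ and $A$ from Theorem 3.1, with $\varepsilon>0$ so small that $\varepsilon\|L\|\le d^{-k}$. None of these choices depends on $f$.

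The map $\sigma=A\circ L$ is linear and continuous for $\|\cdot\|_\infty$. For $f\in C^k(\Omega_n)$,
$$
\begin{aligned}
\|f-\sigma(f)^T\Phi\|_\infty&\le\|f-Lf\|_\infty+\varepsilon\|Lf\|_\infty\\
&\le(C+1)\,d^{-k}\|f\|_{C^k}\\
&\le2^k(C+1)\,m^{-k/(2n)}\|f\|_{C^k}.
\end{aligned}
$$
This proves the theorem with $c=2^k(C+1)$, which does not depend on $\phi$ or $m$. ∎

## C Postponed proof for the bound on the constant

*Proof of Proposition 4.1.* Fix an even Schwartz probability density $\kappa$ on $\mathbb R$ whose Fourier transform $\psi$ vanishes outside $(-1,1)$. For example, normalize the square of the Fourier transform of a non-zero, real, even function in $C_c^\infty((-\frac12,\frac12))$. The number $a=\int|t|\,\kappa(t)\,dt$ is an absolute constant.

Let $r=\max\{1,\lfloor m^{1/s}/e\rfloor\}$, so that $r\ge m^{1/s}/(2e)$. For continuous periodic $u$, define
$$
Ju(\theta)=\int_{\mathbb R^s}u(\theta-t/r)\prod_{j=1}^s\kappa(t_j)\,dt .
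$$
The operator $J$ commutes with derivatives, and $|u(\theta-t/r)-u(\theta)|\le r^{-1}|t|_1\|u\|_{C^1}$ for $u\in C^1$. Hence
$$
\|(I-J)u\|_{C^j}\le\frac{as}{r}\,\|u\|_{C^{j+1}}\qquad\text{for }u\in C^{j+1}.
$$
With $g$ as in Appendix B.1, put $G=g-(I-J)^kg$. Applying the last estimate $k$ times and using (B.2) gives
$$
\|g-G\|_\infty\le\delta\,\|f\|_{C^k},\qquad\delta=k!\,(as/r)^k .
$$
The Fourier coefficients
$$
\widehat G(\nu)=\Big[1-\Big(1-\prod_{j=1}^s\psi(\nu_j/r)\Big)^k\Big]\,\widehat g(\nu)
$$
are even in each $\nu_j$ and vanish unless all $|\nu_j|\le r-1$. As in Step 1 of Appendix B.1, it follows that $G(\theta)=(Lf)(\cos\theta)$ for a bounded linear map $L:C(\Omega_n)\to\Pi_d$, now with $d=s(r-1)+1$.

We have $\dim\Pi_d=\binom{sr}{s}\le m$. Indeed, this number equals $1$ if $r=1$, and is at most $(er)^s\le m$ otherwise. The argument of Appendix B.2 with $\varepsilon\|L\|\le\delta$ bounds the network error by $2\delta\|f\|_{C^k}$. Finally,
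$$
2\delta\le2\,k!\,(2eas)^k\,m^{-k/s}\le(8ea\,nk)^k\,m^{-k/(2n)},
$$
so $C_0=8ea$ works. ∎
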